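# Limits of determinant maximization: ellipsoids inside a sum of three ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Vandenberghe, Boyd and Wu list the maximum volume ellipsoid contained in a sum of ellipsoids among the problems that can be cast as determinant maximization with linear matrix inequality (LMI) constraints. This is correct for two summands. We show that it fails for three, in two precise senses.

First, we give three ellipsoids in $\mathbf R^9$ for which the ellipsoids inscribed in the sum, parametrized by their shape matrices or the square roots of these, cannot be described by finitely many LMIs. Arbitrary coefficients and auxiliary variables are allowed. In $\mathbf R^{27}$ the same holds after every nondegenerate $C^1$ change of variables. Second, in $\mathbf R^{45}$ the optimal log-volume is not given by any determinant maximization problem that is jointly affine in its variables and the three shape matrices. These results concern exact formulations. Approximate LMI descriptions exist, but their size must grow without bound as the error tends to zero.

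## 1 Introduction

The subject of this paper is the problem

$$
\begin{array}{ll}\text{minimize}&\log\det Q^{-1}\\ \text{subject to}&Q>0\\ &\mathcal E(Q)\subseteq\mathcal E(A_1)+\cdots+\mathcal E(A_K),\end{array}\tag{1}
$$

where $\mathcal E(A)=\{A^{1/2}y\mid\|y\|\le1\}$. The variable $Q$ and the data $A_i>0$ lie in $\mathbf S^n$, the space of symmetric $n\times n$ matrices. Inequalities between matrices refer to the positive semidefinite order. We center all ellipsoids at the origin, since the largest ellipsoid in a centrally symmetric body is concentric with it.

We write $\mathcal I$ for the feasible set of (1), $p^\star(A)$ for its optimal value, and $P[u]$ for $u^TPu$. In terms of support functions, the inclusion in (1) reads

$$
Q[u]\le h(u)^2\ \text{ for all }u,\qquad h(u)=\sum_{i=1}^KA_i[u]^{1/2},\tag{2}
$$

so (1) is a convex problem. It arises, for example, when a reachable set of a linear system is approximated from inside (Chernousko [Che94]).

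Vandenberghe, Boyd and Wu [VBW96] develop an interior-point method for the *maxdet-problem*

$$
\begin{array}{ll}\text{minimize}&c^Tx+\log\det G(x)^{-1}\\ \text{subject to}&G(x)>0,\quad F(x)\ge0,\end{array}\tag{3}
$$

with $G$ and $F$ affine, and give a large catalog of problems of this form. The catalog mentions (1), with no restriction on $K$ [VBW96, §2.2]. We show that the limit is $K=2$.

Call a set $\mathcal C\subseteq\mathbf R^m$ *LMI representable* if

$$
\mathcal C=\{x\mid G(x,\xi)>0,\ F(x,\xi)\ge0,\ e(x,\xi)=0\text{ for some }\xi\},\tag{4}
$$

with $G$, $F$, $e$ affine. The *size* of the representation is the order of $\mathbf{diag}(G,F)$. The explicit formulations in [VBW96, §2.1–2.2] represent the set of all admissible ellipsoids, which is why they remain correct when constraints are added. Our first result rules this out for (1), however the coefficients depend on the data.

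**Theorem 1** *Let $K=3$, $n=3d$, and let $A_1,A_2,A_3$ be the matrices (10) of §4.*

*(a) For $n=9$, neither $\mathcal I$ nor $\{C>0\mid C^2\in\mathcal I\}$ is LMI representable.*

*(b) For $n=27$, let $\Psi$ be any $C^1$ map from a neighborhood of $x_0\in\mathbf R^m$ to $\mathbf S^n$, with $\Psi(x_0)=I$ and with surjective derivative at $x_0$. Then no LMI representable set coincides with $\Psi^{-1}(\mathcal I)$ in a neighborhood of $x_0$.*

Part (b) covers the inverse, the Cholesky factor and the logarithm of $Q$, as well as smooth nondegenerate substitutions designed for this particular instance.

A formulation could still get the optimal volume right without describing every inscribed ellipsoid. Our second result excludes this when the data enter affinely.

**Theorem 2** *Let $K=3$ and $n=45$. Let $\chi:\mathbf R\to\mathbf R$ be differentiable at $0$, with $\chi'(0)>0$. There are no functions $c$, $G$, $F$, jointly affine in $x$ and $A=(A_1,A_2,A_3)$, such that*

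$$
\chi(p^\star(A))=\inf_x\,\{c(x,A)+\log\det G(x,A)^{-1}\mid G(x,A)>0,\ F(x,A)\ge0\}\tag{5}
$$

*for all $A$ in a neighborhood of $(I/9,I/9,I/9)$.*

The function $\chi$ lets the objective measure the log-volume or any positive power of the volume. Some restriction on how the data enter is needed in Theorem 2, since otherwise the answer could be written into the coefficients. Both results carry over to $K>3$: replace $A_3$ by $K-2$ copies of $A_3/(K-2)^2$.

The case $K=2$ was solved by Chernousko (see [Che94]). Ben-Tal and Nemirovski [BN01] give a conservative semidefinite formulation for general $K$. Chirikjian and Shiffman [CS20] note that a standard inner ellipsoid is in general suboptimal for $K\ge3$. These works concern particular constructions, whereas Theorems 1 and 2 concern all formulations of the stated types.

Scheiderer [Sch18] found the first convex semialgebraic sets that are not LMI representable. Later examples include separable states (Fawzi [Faw21]) and copositive cones (Bodirsky, Kummer and Thom [BKT22], Nishijima [Nis26]). We start from one such known example, the cone of nonnegative biquadratic forms. Our contribution is to locate it inside (1), in a way that survives changes of variables, and inside the optimal value of (1).

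In §2 we show that representability with bounded size is preserved under limits. In §3 we introduce the sets that will appear as limits. Theorem 1 is proved in §4, and Theorem 2 in §5. The appendix gives a short proof of the result on biquadratic forms. We begin with what maxdet-problems can do for (1).

### Sums of two ellipsoids

For $K=2$, condition (2) holds if and only if there is a square matrix $Z$ with

$$
Q\le A_1+A_2+Z+Z^T,\qquad\begin{bmatrix}A_1&Z\\Z^T&A_2\end{bmatrix}\ge0.\tag{6}
$$

This description is exact and affine in the data, so both theorems are sharp in $K$.

We recall the argument. With $Y=Q-A_1-A_2$, condition (2) says $Y[u]\le2(A_1[u]A_2[u])^{1/2}$, which follows from (6). Conversely, suppose (2) holds and (6) has no solution. The matrices $Z$ allowed by the second LMI form a compact set. By separation there is a $W>0$ with $\mathbf{Tr}\,WY>\mathbf{Tr}\,W(Z+Z^T)$ for all of them, and after a congruence we may take $W=I$. Let $T>0$ solve $TA_1T=A_2$, and let $u_j$ be orthonormal eigenvectors of $T$. Then $Z=A_1T$ is allowed, and

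$$
\mathbf{Tr}(Z+Z^T)=2\sum_j(A_1[u_j]A_2[u_j])^{1/2}\ge\mathbf{Tr}\,Y,
$$

a contradiction.

### Maximal lower bounds and approximate formulations

By the Cauchy–Schwarz inequality, (2) is equivalent to

$$
Q\le\sum_iA_i/\lambda_i\quad\text{for all }\lambda_i>0\text{ with }\sum_i\lambda_i=1.\tag{7}
$$

Thus (1) is a semi-infinite version of the maximal lower bound problem of [VBW96, §1].

For $K=3$, fix an integer $N\ge1$. Keep only the weights $\lambda_i=k_i^2/\|k\|^2$, where $k$ is a positive integer vector with $N\le\|k\|\le N+\sqrt3$. These $O(N^2)$ LMIs define a set between $\mathcal I$ and $(1+36/N^2)\mathcal I$.

To see this, fix $u\ne0$ and put $a_i=A_i[u]^{1/2}/h(u)$, $k_i=\lceil N\sqrt{a_i}\,\rceil$ and $r_i=k_i^2/N^2$. Then $\delta_i=r_i-a_i$ lies in $[0,2\sqrt{r_i}/N]$. With $\delta=\sum_i\delta_i\le2$,

$$
\frac1{h(u)^2}\sum_i\frac{A_i[u]}{\lambda_i}=(1+\delta)\Big(1-\delta+\sum_i\frac{\delta_i^2}{r_i}\Big)\le1+\frac{36}{N^2}.
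$$

So relative error $\epsilon$ is attainable with size $O(n/\epsilon)$.

## 2 Limits of LMI representable sets

The preimage of (4) under an affine map has a representation of the same size. We will combine this observation with a passage to the limit.

### Certificates

The following is one direction of the factorization theorem of Gouveia, Parrilo and Thomas [GPT13].

**Lemma 1** *Suppose $\mathcal C\ne\emptyset$ has a representation of size at most $k$. There are positive semidefinite matrices $X(x)$ and $Z(f)$ of order $k+1$ such that*

$$
f(x)=\mathbf{Tr}\,X(x)Z(f)
$$

*for every $x\in\mathcal C$ and every affine function $f$ that is nonnegative on $\mathcal C$.*

**Proof.** Let $\Omega$ be the set of feasible pairs $(x,\xi)$ in (4), and let $H=\mathbf{diag}(G,F)$. Choose a point of $\Omega$ where $H$ has maximal rank. By taking midpoints, we see that the nullspace of $H$ at this point is annihilated by $H$ on all of $\Omega$, and hence on its affine hull. Let $\tilde H$ be the compression of $H$ to the orthogonal complement of this nullspace.

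On the affine hull of $\Omega$, the LMI $\tilde H\ge0$ is strictly feasible, and its solution set is the closure of $\Omega$. Semidefinite programming duality therefore gives $\tilde Z\ge0$ and $\beta\ge0$ with $f=\mathbf{Tr}\,\tilde H\tilde Z+\beta$ on $\Omega$. Take $Z(f)=\mathbf{diag}(\tilde Z,\beta)$ and $X(x)=\mathbf{diag}(\tilde H(x,\xi),1)$, for any $\xi$ with $(x,\xi)\in\Omega$, and pad with zeros. ∎

### Passing to the limit

Let $\mathcal C\subseteq\mathbf R^m$ be closed and convex, with nonempty interior. We write $\mathcal C_j\to\mathcal C$ if the following two conditions hold.

- Every interior point of $\mathcal C$ belongs to $\mathcal C_j$ for all large $j$.
- If $x_j\in\mathcal C_j$ and $x_j\to x$ along a subsequence, then $x\in\mathcal C$.

For families indexed by a small positive parameter, limits are taken along any sequence tending to zero.

**Lemma 2** *If $\mathcal C_j\to\mathcal C$ and every $\mathcal C_j$ has a representation of size at most $k$, then $\mathcal C$ has one of size at most $k+m+2$.*

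The proof adapts the rescaling argument used to prove lower semicontinuity of the positive semidefinite rank of a matrix (see Fawzi et al. [FGPRT15]).

**Proof.** Choose a dense sequence $x_1,x_2,\ldots$ in the interior of $\mathcal C$, and weights $c_a>0$ with $\sum_ac_a(1+\|x_a\|)<\infty$. Choose affine functions $f_1,f_2,\ldots$ with $\mathcal C=\{x\mid f_b(x)\ge0\text{ for all }b\}$.

Fix $N$ and a closed ball containing $x_1,\ldots,x_N$. The intersection of $\mathcal C_j$ with this ball has a representation of size at most $k+m+1$. For large $j$ it contains $x_1,\ldots,x_N$, and the functions $f_b+1/N$, $b\le N$, are nonnegative on it. Lemma 1 gives positive semidefinite matrices of order $k+m+2$ with

$$
\mathbf{Tr}\,X_a^NZ_b^N=f_b(x_a)+1/N,\qquad a,b\le N.
$$

These traces are unchanged by the substitution $X\mapsto SXS^T$, $Z\mapsto S^{-T}ZS^{-1}$. We may therefore assume that $\sum_{a\le N}c_aX_a^N$ is an orthogonal projection $\Pi$, and then replace $Z_b^N$ by $\Pi Z_b^N\Pi$. Now

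$$
X_a^N\le I/c_a,\qquad\mathbf{Tr}\,Z_b^N=\sum_{a\le N}c_a\big(f_b(x_a)+1/N\big),
$$

so each matrix stays bounded as $N\to\infty$. A diagonal subsequence yields $X_a,Z_b\ge0$ with $\mathbf{Tr}\,X_aZ_b=f_b(x_a)$ for all $a,b$.

Define

$$
\mathcal C'=\{x\mid\text{there is an }X\ge0\text{ with }\mathbf{Tr}\,XZ_b=f_b(x)\text{ for all }b\}.
$$

Finitely many of the equations imply the rest, so this is a representation of size $k+m+2$. The set $\mathcal C'$ lies in $\mathcal C$ and contains every $x_a$. It remains to show that it is closed.

Choose $N$ so that $\bar Z=Z_1+\cdots+Z_N$ has maximal rank. Its range contains the range of every $Z_b$, so we may compress $X$ to that range. The equation $\mathbf{Tr}\,X\bar Z=\sum_{b\le N}f_b(x)$ then bounds $X$ when $x$ is bounded. Hence $\mathcal C'$ is closed. ∎

## 3 Two model problems

We will use a standard consequence of compactness. Suppose $\phi$ is continuous, nonnegative and homogeneous of degree two on a closed cone, and $P[z]>0$ at all nonzero zeros of $\phi$. Then for some $M,\delta>0$,

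$$
P[z]+M\phi(z)\ge\delta\|z\|^2\quad\text{on the cone.}\tag{8}
$$

### Biquadratic forms

Let $\Sigma_d\subset\mathbf R^{3d}$ be the set of $z=(v,y_1,y_2)$ for which the $d\times3$ matrix $[v\ y_1\ y_2]$ has rank at most one. It is the closure of the set of points $(v,sv,tv)$ with $s,t\in\mathbf R$. Define

$$
\mathcal B=\{P\in\mathbf S^9\mid P[z]\ge0\text{ for all }z\in\Sigma_3\}.
$$

**Theorem 3** *The cone $\mathcal B$ is not LMI representable.*

This result is known. It follows by duality from Fawzi's version of Scheiderer's criterion [Faw21], applied to Choi's nonnegative biquadratic form that is not a sum of squares [Cho75]. The appendix contains a direct proof.

### Quadratic matrix polynomials

For $D=(D_1,D_2)$ with $D_i\in\mathbf S^d$, define

$$
\mathcal T(D)=\{L\in\mathbf S^d\mid(s^2+t^2)I+2sD_1+2tD_2+L\ge0\text{ for all }s,t\}.\tag{9}
$$

This set is closed and convex, with nonempty interior. At an interior point $L$, the matrix in (9) is bounded below by a positive multiple of $I$, uniformly in $s$ and $t$.

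**Lemma 3** *For $d=9$, there is no $k$ such that every $\mathcal T(D)$ has a representation of size at most $k$.*

**Proof.** For $\kappa>0$, let $\mathcal C_\kappa$ be the set of $P\in\mathbf S^9$ such that

$$
P[z]+\kappa^{-1}\big(\|y_1-sv\|^2+\|y_2-tv\|^2\big)+\kappa(s^2+t^2)\|z\|^2\ge0
$$

for all $z=(v,y_1,y_2)\in\mathbf R^9$ and all $s,t$. The part of degree two in $(s,t)$ has the form $(s^2+t^2)N[z]$ with $N>0$. A congruence with $N^{-1/2}$ shows that $\mathcal C_\kappa$ is an affine preimage of some $\mathcal T(D)$.

An interior point of $\mathcal B$ lies in $\mathcal C_\kappa$ for small $\kappa$, by (8) with $\phi(z)=\mathrm{dist}(z,\Sigma_3)^2$. Conversely, if $P_\kappa\in\mathcal C_\kappa$ and $P_\kappa\to P$, the choice $z=(v,sv,tv)$ shows that $P\in\mathcal B$. Thus $\mathcal C_\kappa\to\mathcal B$ as $\kappa\to0$. By Lemma 2, a uniform bound on the sizes would contradict Theorem 3. ∎

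## 4 The feasible set

### Three sheared balls

For $i=1,2,3$, let $(\alpha_i,\beta_i)=\sqrt2\,(\cos(2\pi i/3),\sin(2\pi i/3))$. The vectors $(1,1,1)$, $\alpha$ and $\beta$ are orthogonal, and each has squared norm $3$. Define $3d\times3d$ matrices

$$
B_i=\begin{bmatrix}I&\alpha_iI&\beta_iI\\0&I&0\\0&0&I\end{bmatrix},\qquad A_i=\frac19B_i^TB_i.\tag{10}
$$

The weights in (7) can be written as $\lambda_i=p_i/3$, with $p_i=1+\alpha_is+\beta_it$. Call $(s,t)$ *admissible* if all $p_i$ are positive. Since $\frac13\sum_iB_i=I$,

$$
R(u;s,t):=\sum_i\frac{A_i[u]}{\lambda_i}-\|u\|^2=\frac13\sum_i\frac{\|B_iu-p_iu\|^2}{p_i}.
$$

A matrix $Q>0$ is feasible if and only if $(I-Q)[u]+R(u;s,t)\ge0$ for all $u$ and all admissible $(s,t)$. In particular, $Q=I$ is feasible.

For $u=(v,w_1,w_2)$ we have

$$
B_iu-p_iu=\alpha_i\big((w_1,0,0)-su\big)+\beta_i\big((w_2,0,0)-tu\big).
$$

The mean of the three squared norms is therefore

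$$
E=\|w_1-sv\|^2+\|w_2-tv\|^2+(s^2+t^2)\big(\|w_1\|^2+\|w_2\|^2\big).
$$

We always have $p_i<3$, and $p_i\ge1/2$ for small $(s,t)$. Hence

$$
R\ge E/3\ \text{ for all admissible }(s,t),\qquad R\le2E\ \text{ for small }(s,t).\tag{11}
$$

### Ellipsoids close to the unit ball

Let $J_\epsilon=\mathbf{diag}(\epsilon I,I,I)$.

**Lemma 4** *Suppose $P_\epsilon\to P$ in $\mathbf S^{3d}$ as $\epsilon\to0$, and let $Q_\epsilon=I-\epsilon J_\epsilon P_\epsilon J_\epsilon$. If $P$ is positive on $\Sigma_d\setminus\{0\}$, then $Q_\epsilon\in\mathcal I$ for small $\epsilon$. If $Q_\epsilon\in\mathcal I$ along a sequence $\epsilon\to0$, then $P$ is nonnegative on $\Sigma_d$.*

**Proof.** Clearly $Q_\epsilon>0$ for small $\epsilon$. Write $u=(v,\epsilon y_1,\epsilon y_2)$ and $z=(v,y_1,y_2)$, so that $(I-Q_\epsilon)[u]=\epsilon^3P_\epsilon[z]$. By (11),

$$
(I-Q_\epsilon)[u]+R(u;s,t)\ge\epsilon^3\Big(P_\epsilon[z]+\frac1{3\epsilon}\mathrm{dist}(z,\Sigma_d)^2\Big).
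$$

The first statement now follows from (8).

For the second, take $z=(v,\sigma v,\tau v)$ and $(s,t)=\epsilon(\sigma,\tau)$. Then $R=O(\epsilon^4)$ by (11), so feasibility gives $P_\epsilon[z]\ge-O(\epsilon)$. Such points $z$ are dense in $\Sigma_d$. ∎

### Proof of Theorem 1

For (a), let $d=3$. By Lemma 4,

$$
\{P\mid I-\epsilon J_\epsilon PJ_\epsilon\in\mathcal I\}\to\mathcal B.
$$

These sets are affine preimages of $\mathcal I$. By Lemma 2 and Theorem 3, $\mathcal I$ is not LMI representable.

In the variable $C$, we use the affine map $P\mapsto C=I-(\epsilon/2)J_\epsilon PJ_\epsilon$. Since

$$
C^2=I-\epsilon J_\epsilon\big(P-(\epsilon/4)PJ_\epsilon^2P\big)J_\epsilon,
$$

Lemma 4 gives the same limit $\mathcal B$, and the same conclusion.

For (b), let $d=9$, and suppose an LMI representable set $\mathcal C$ coincides with $\Psi^{-1}(\mathcal I)$ near $x_0$. After restricting to a suitable affine subspace through $x_0$, we may assume that $\Psi$ is a local diffeomorphism.

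Fix $D_1,D_2\in\mathbf S^9$, and define $P(L)\in\mathbf S^{27}$ by

$$
P(L)[z]=\|y_1\|^2+\|y_2\|^2+2v^TD_1y_1+2v^TD_2y_2+L[v].
$$

At $z=(v,sv,tv)$ this is the quadratic form of the matrix in (9), and at $v=0$ it equals $\|z\|^2$. So $P(L)$ is nonnegative on $\Sigma_9$ exactly when $L\in\mathcal T(D)$. It is positive on $\Sigma_9\setminus\{0\}$ when $L$ is an interior point.

Define the affine maps

$$
x_\epsilon(L)=\Psi^{-1}\big(I-\epsilon J_\epsilon P(0)J_\epsilon\big)-\epsilon^3\,\Psi'(x_0)^{-1}\,\mathbf{diag}(L,0,0).
$$

The first term tends to $x_0$. Since $\Psi'$ is continuous,

$$
\Psi(x_\epsilon(L))=I-\epsilon J_\epsilon P(L)J_\epsilon+o(\epsilon^3)=I-\epsilon J_\epsilon\big(P(L)+o(1)\big)J_\epsilon,
$$

uniformly for bounded $L$. Lemma 4 shows that $\{L\mid x_\epsilon(L)\in\mathcal C\}\to\mathcal T(D)$. By Lemma 2, $\mathcal T(D)$ has a representation whose size is bounded independently of $D$. This contradicts Lemma 3. ∎

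### Approximate descriptions

Take $n=9$ and the data (10). For every $k$ there is an $\epsilon>0$ such that no set between $(1-\epsilon)\mathcal I$ and $(1+\epsilon)\mathcal I$ has a representation of size at most $k$. Otherwise Lemma 2 would give a representation of the closure of $\mathcal I$, and adding the constraint $Q>0$ would give one of $\mathcal I$.

In particular, size $k$ is insufficient for the feasible sets of all triples in some neighborhood of (10).

## 5 The optimal value

The proof of Theorem 2 has four steps. We expand $p^\star$ to second order around three equal balls. We show that (5) would make the epigraph of the second-order term LMI representable. We then compute a face of that epigraph. Finally, we obtain every $\mathcal T(D)$ with $d=9$ as a limit of sections of this face.

### 5.1 Nearly spherical summands

For $D=(D_1,D_2)$ with $D_i\in\mathbf S^n$, let

$$
A_i(D)=\tfrac19(I+2\alpha_iD_1+2\beta_iD_2),\qquad\omega(D)=\min\{\mathbf{Tr}\,L\mid L\in\mathcal T(D)\}.
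$$

Minimizing over $s$ and $t$ in (9) shows that $L\in\mathcal T(D)$ if and only if

$$
L[u]\ge D_1[u]^2+D_2[u]^2\quad\text{for all unit vectors }u.
$$

Such matrices are positive semidefinite, so the minimum defining $\omega$ is attained. The function $\omega$ is finite and convex, hence continuous.

For the data $A(\delta D)$ and $\|u\|=1$, expanding the square roots in (2) gives

$$
h(u)^2=1-\delta^2\big(D_1[u]^2+D_2[u]^2\big)+O(\delta^3).
$$

It follows that

$$
p^\star(A(\delta D))=\delta^2\omega(D)+O(\delta^3),\tag{12}
$$

uniformly for bounded $D$. Indeed, if $L$ attains $\omega(D)$, then $I-\delta^2L-M\delta^3I$ is feasible for a suitable constant $M$. Conversely, if $Q$ is feasible, then $(I-Q)/\delta^2+M\delta I\in\mathcal T(D)$, and $\log\det Q^{-1}\ge\mathbf{Tr}(I-Q)$.

Concavity of the square root also gives $h(u)\le\|u\|$. Hence $p^\star(A(D))\ge0$ for small $D$, with equality at $D=0$.

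### 5.2 Eliminating the log-determinant

**Lemma 5** *If (5) holds near $(I/9,I/9,I/9)$, then the epigraph of $\omega$ is LMI representable.*

**Proof.** By adding a constant to $c$ we may assume $\chi(0)=0$. Restrict $D$ to a closed ball around $0$, small enough that (5) holds for $A(D)$ and $V(D):=\chi(p^\star(A(D)))\ge0$.

Let $\mathcal S$ be the set of $(D,H,r)$, with $D$ in this ball, such that for some $x$

$$
H=G(x,A(D))>0,\qquad F(x,A(D))\ge0,\qquad r=c(x,A(D)).
$$

This set is convex and LMI representable. The function $\psi=r-\log\det H$ is nonnegative on $\mathcal S$, and its infimum for fixed $D$ is $V(D)$.

Take $(0,H_j,r_j)\in\mathcal S$ with values $\psi_j\to0$. Nonnegativity of $\psi$ at midpoints gives

$$
\sum_i\log\frac{1+\nu_i}{2\sqrt{\nu_i}}\le\frac{\psi_j+\psi_k}2,
$$

where $\nu_i$ are the eigenvalues of $H_j^{-1}H_k$. Each term on the left is nonnegative, so $\nu_i\to1$ as $j,k\to\infty$. Therefore $H_j$ converges to some $H^\star>0$, and $r_j\to\log\det H^\star$.

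Replace $G$ by $(H^\star)^{-1/2}G(H^\star)^{-1/2}$ and $c$ by $c-\log\det H^\star$. This does not change $\psi$, and it puts $(0,I,0)$ in the closure of $\mathcal S$. Differentiating $\psi$ along segments from this point shows that

$$
\gamma:=r-\mathbf{Tr}(H-I)\ge0\quad\text{on }\mathcal S.
$$

Now compare

$$
\psi=\gamma+\big(\mathbf{Tr}(H-I)-\log\det H\big)\qquad\text{with}\qquad\tilde\psi=\gamma+\tfrac12\|H-I\|_F^2.
$$

Both are sums of two nonnegative terms, and if either sum is small then $H$ is close to $I$. So for every $\eta>0$ we have $(1-\eta)\psi\le\tilde\psi\le(1+\eta)\psi$ wherever $\min\{\psi,\tilde\psi\}$ is sufficiently small.

Let $\tilde V(D)$ be the infimum of $\tilde\psi$ on $\mathcal S$ for fixed $D$. The comparison and (12) give $\tilde V(\delta D)/\delta^2\to\chi'(0)\,\omega(D)$, uniformly for bounded $D$. Hence the sets

$$
\{(D,\theta)\mid(\delta D,H,r)\in\mathcal S\text{ and }\tilde\psi(H,r)\le\chi'(0)\delta^2\theta\text{ for some }H,r\}
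$$

converge to the epigraph of $\omega$ as $\delta\to0$. The added constraint is convex quadratic, so it is an LMI whose size does not depend on $\delta$. Lemma 2 applies. ∎

### 5.3 A face of the epigraph

Now let $n=45$. Write $\zeta=(s,t)$, and fix the five points

$$
\zeta_0=(0,1),\quad\zeta_1=(1,0),\quad\zeta_2=(-1,0),\quad\zeta_3=(1,1),\quad\zeta_4=(-1,1).
$$

For $b=1,\ldots,4$, the function $\ell_b(\zeta)=\det[\zeta-\zeta_0\ \ \zeta-\zeta_b]$ is affine, and vanishes at $\zeta_0$ and $\zeta_b$. Given $X=(X_1,\ldots,X_4)$ with $X_b\in\mathbf S^9$, form the block arrow matrix

$$
M_X(\zeta)=\begin{bmatrix}\|\zeta-\zeta_0\|^2I&\ell_1(\zeta)X_1&\cdots&\ell_4(\zeta)X_4\\ \ell_1(\zeta)X_1&\|\zeta-\zeta_1\|^2I&&\\ \vdots&&\ddots&\\ \ell_4(\zeta)X_4&&&\|\zeta-\zeta_4\|^2I\end{bmatrix}.
$$

It can be written as $(s^2+t^2)I+2sD_1(X)+2tD_2(X)+L(X)$, with $D(X)$ and $L(X)$ affine in $X$. Moreover $\mathbf{Tr}\,L(X)=9\sum_{b=0}^4\|\zeta_b\|^2=63$.

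**Lemma 6** *We have $\omega(D(X))\le63$ if and only if $M_X(\zeta)\ge0$ for all $\zeta$.*

**Proof.** If $M_X\ge0$ everywhere, then $L(X)\in\mathcal T(D(X))$, so $\omega(D(X))\le63$.

Conversely, suppose $L(X)+Y\in\mathcal T(D(X))$ and $\mathbf{Tr}\,Y\le0$. For $b=0,\ldots,4$, block row $b$ of $M_X(\zeta_b)$ is zero. Since $M_X(\zeta_b)+Y\ge0$, the diagonal block $Y_{bb}$ is positive semidefinite. The trace condition forces every $Y_{bb}$ to vanish. A positive semidefinite matrix with a zero diagonal block has a zero block row, so block row $b$ of $Y$ vanishes. Thus $Y=0$. ∎

For $\zeta\notin\{\zeta_0,\ldots,\zeta_4\}$, define

$$
g_b(\zeta)=\frac{\ell_b(\zeta)^2}{\|\zeta-\zeta_0\|^2\,\|\zeta-\zeta_b\|^2}\in[0,1].
$$

This is the squared sine of the angle between $\zeta-\zeta_0$ and $\zeta-\zeta_b$. By Lemma 6, a Schur complement and continuity, the set $\{X\mid\omega(D(X))\le63\}$ equals

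$$
\mathcal F=\Big\{X\ \Big|\ \sum_{b=1}^4g_b(\zeta)X_b^2\le I\text{ for all }\zeta\notin\{\zeta_0,\ldots,\zeta_4\}\Big\}.\tag{13}
$$

By Lemma 5, a formulation (5) would make $\mathcal F$ LMI representable.

### 5.4 Sections of the face

We need some properties of the functions $g_b$. First,

$$
1-g_1=\frac{(s^2+t^2-s-t)^2}{\|\zeta-\zeta_0\|^2\|\zeta-\zeta_1\|^2},\qquad1-g_2=\frac{(s^2+t^2+s-t)^2}{\|\zeta-\zeta_0\|^2\|\zeta-\zeta_2\|^2},
$$

while $\ell_3^2=\ell_4^2=(1-t)^2$. Near the origin we therefore have

$$
\begin{aligned}\phi&:=1-(g_1+g_2)/2=s^2+t^2+O(\|\zeta\|^3),\\ \phi_3&:=g_1/2-g_3=-(s+t)/2+O(\|\zeta\|^2),\\ \phi_4&:=g_1/2-g_4=(s-t)/2+O(\|\zeta\|^2).\end{aligned}\tag{14}
$$

The function $\phi$ is bounded away from zero outside every neighborhood of the origin, for the following reasons.

- The numerators of $1-g_1$ and $1-g_2$ vanish together only at $0$ and $\zeta_0$.
- As $\zeta\to\zeta_0$ we have $\phi\to1/2$, because $\zeta_0-\zeta_1$ and $\zeta_0-\zeta_2$ are orthogonal.
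- As $\zeta\to\zeta_1$ we have $1-g_2\to1/2$, and as $\zeta\to\zeta_2$ we have $1-g_1\to1/2$.
- As $\|\zeta\|\to\infty$ we have $\phi\to1$.

Consequently, with $\rho=\min\{\|\zeta\|,1\}$, there is a $\kappa>0$ such that

$$
\phi\ge\kappa\rho^2,\qquad|\phi_3|,\,|\phi_4|\le\rho/\kappa\tag{15}
$$

wherever these functions are defined.

### Proof of Theorem 2

Suppose (5) holds, so that $\mathcal F$ is LMI representable. Take any pair $D_1,D_2\in\mathbf S^9$. Subtracting a multiple of $I$ from $D_2$ only translates $\mathcal T(D)$, as one sees by shifting $t$ in (9). We may therefore assume that

$$
W_3=-2(D_1+D_2)\ge0,\qquad W_4=2(D_1-D_2)\ge0.
$$

For small $\epsilon>0$, define an affine map $L\mapsto X^\epsilon(L)$ by

$$
X_1=\Big(\frac{I-\epsilon W_3-\epsilon W_4}2\Big)^{1/2}-\frac{\epsilon^2L}{\sqrt2},\quad X_2=\frac I{\sqrt2},\quad X_3=(\epsilon W_3)^{1/2},\quad X_4=(\epsilon W_4)^{1/2}.
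$$

Then $X_1^2=(I-\epsilon W_3-\epsilon W_4)/2-\epsilon^2L_\epsilon$, where $L_\epsilon=L+O(\epsilon)$ uniformly for bounded $L$. Hence

$$
I-\sum_bg_bX_b^2=\phi I+\epsilon\phi_3W_3+\epsilon\phi_4W_4+\epsilon^2g_1L_\epsilon.\tag{16}
$$

Put $\zeta=\epsilon(\sigma,\tau)$ and divide by $\epsilon^2$. By (14), the result converges to

$$
(\sigma^2+\tau^2)I+2\sigma D_1+2\tau D_2+L,\tag{17}
$$

uniformly for bounded $\sigma$, $\tau$ and $L$. So if $X^\epsilon(L^{(\epsilon)})\in\mathcal F$ and $L^{(\epsilon)}\to L$ along a sequence $\epsilon\to0$, then $L\in\mathcal T(D)$.

Conversely, let $L$ be an interior point of $\mathcal T(D)$. By (15), the matrix (16) is at least $(\kappa\rho^2-M\epsilon\rho-M\epsilon^2)I$ for some constant $M$. It is therefore positive semidefinite when $\rho\ge M'\epsilon$, for a constant $M'$. For small $\epsilon$, the remaining points satisfy $\|\zeta\|\le M'\epsilon$. At these points (16) is positive definite for small $\epsilon$, by the uniform convergence to (17). Thus $X^\epsilon(L)\in\mathcal F$ for small $\epsilon$.

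We have shown that $\{L\mid X^\epsilon(L)\in\mathcal F\}\to\mathcal T(D)$. By Lemma 2, every $\mathcal T(D)$ with $d=9$ has a representation of size bounded independently of $D$. This contradicts Lemma 3. ∎

## 6 Conclusion

For two summands, the largest ellipsoid in a sum of ellipsoids is given by a small maxdet-problem that describes all inscribed ellipsoids and is affine in the data. For three summands, neither property can be retained in general. The feasible set has no LMI description in an example of dimension 9, and none after any nondegenerate $C^1$ change of variables in dimension 27. In dimension 45, no formulation that is affine in the data gives the optimal volume.

These are limits on the maxdet format and do not imply computational hardness, since descriptions of size $O(n/\epsilon)$ attain relative error $\epsilon$. We have shown that the size must tend to infinity as $\epsilon\to0$, but have not determined the rate. Nor do we claim that the dimensions 9, 27 and 45 are the smallest possible.

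## References

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[BKT22] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

[BN01] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[Che94] F. L. Chernousko. *State Estimation for Dynamic Systems*. CRC Press, 1994.

[Cho75] M.-D. Choi. Positive semidefinite biquadratic forms. *Linear Algebra and Appl.*, 12:95–100, 1975.

[CS20] G. S. Chirikjian and B. Shiffman. Closed-form parametric equation for the Minkowski sum of $m$ ellipsoids in $\mathbf R^N$ and associated volume bounds. arXiv:2012.15163, 2020.

[Faw21] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. *Communications in Mathematical Physics*, 386:1319–1335, 2021. The real version of the criterion is Theorem 3 of arXiv:1905.02575.

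[FGPRT15] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas. Positive semidefinite rank. *Mathematical Programming*, 153:133–177, 2015.

[GPT13] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[Nis26] M. Nishijima. Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725, 2026.

[Sch18] C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2:26–44, 2018.

[VBW96] L. Vandenberghe, S. Boyd, and S.-P. Wu. Determinant maximization with linear matrix inequality constraints. Stanford University, April 1996. Revised version in *SIAM Journal on Matrix Analysis and Applications*, 19:499–533, 1998. Section numbers refer to the 1996 version.

## A Nonnegative biquadratic forms

We prove Theorem 3. Following [Sch18] and [Faw21], we turn a representation into sums of squares of semialgebraic functions, and work at a point where these functions are smooth. The contradiction comes from the classical observation that $x$ is nonnegative on the cusp $y^2=x^3$, but is not a sum of squares of smooth functions of $(x,y)$ there.

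### Smooth certificates

Identify $\Sigma_3$ with the set of matrices $z=ab^T$, where $a,b\in\mathbf R^3$ have indices $0,1,2$. Suppose $\mathcal B$ is LMI representable. For $z\in\Sigma_3$, the linear function $P\mapsto P[z]$ is nonnegative on $\mathcal B$. Lemma 1 therefore gives

$$
P[z]=\mathbf{Tr}\,X(P)Z(z),\qquad P\in\mathcal B,\ z\in\Sigma_3,\tag{18}
$$

with $X(P),Z(z)\ge0$.

Choose finitely many pairs $(P_i,X(P_i))$ that span the same linear space as all pairs $(P,X(P))$. Redefine $Z(z)$ as the matrix of least Frobenius norm that satisfies $Z\ge0$ and $\mathbf{Tr}\,X(P_i)Z=P_i[z]$ for all $i$. Then (18) still holds, and $U(a,b)=Z(ab^T)^{1/2}$ is a semialgebraic function on $\mathbf R^6$.

A semialgebraic function is $C^1$ on a dense open set (see [BCR98]). So $U$ is $C^1$ near some pair of nonzero vectors. Invertible linear changes of $a$ and of $b$ preserve $\Sigma_3$ and $\mathcal B$, so we may assume that this pair is $a=b=(1,0,0)$.

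### A curve with a cusp

For small $|\tau|$, let

$$
a(\tau)=\Big(1,\frac{\tau^2}{1+\tau},\frac{\tau^3}{1+\tau}\Big),\qquad b(\tau)=(1,\tau^2,\tau^3),\qquad z(\tau)=a(\tau)b(\tau)^T.
$$

Writing $U(\tau)=U(a(\tau),b(\tau))$, we have $U(\tau)=U(0)+O(\tau^2)$.

The quadratic form

$$
N[z]=(z_{01}-z_{10}-z_{20})^2+(z_{02}-z_{11}-z_{20})^2+(z_{12}-z_{21})^2
$$

vanishes on this curve. If $N[ab^T]=0$ with $a\ne0$, then $a$ lies in the nullspace of

$$
\begin{bmatrix}b_1&-b_0&-b_0\\b_2&-b_1&-b_0\\0&b_2&-b_1\end{bmatrix}.
$$

The determinant of this matrix is $b_1^3-b_0b_2^2$. So $b_0b_1^3=b_0^2b_2^2\ge0$, and $b_0b_1\ge0$. It follows that $z_{00}z_{01}=a_0^2b_0b_1$ is nonnegative at every zero of $N$ in $\Sigma_3$.

By (8), for each $j$ there is an $M_j$ such that

$$
P_j[z]=z_{00}z_{01}+\|z\|_F^2/j+M_jN[z]
$$

defines an element of $\mathcal B$. Then (18) gives

$$
\mathbf{Tr}\,X(P_j)Z(z(\tau))=\tau^2+\|z(\tau)\|_F^2/j.
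$$

The span of the ranges of the matrices $Z(z(\tau))$ is the range of a finite sum $\bar Z$ of them. Compress $X(P_j)$ to this subspace. The traces above do not change, and the compressed matrices are bounded because $\mathbf{Tr}\,X(P_j)\bar Z$ is bounded. A limit point $X\ge0$ satisfies

$$
\tau^2=\mathbf{Tr}\,XZ(z(\tau))=\|X^{1/2}U(\tau)\|_F^2.
$$

Setting $\tau=0$ gives $X^{1/2}U(0)=0$. The right-hand side is then $O(\tau^4)$, a contradiction. ∎
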